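\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cc{\mathbf{c}}

\begin{document}

\title[Kirk's Theorem Fails for Compact-Valued Maps]{Kirk's Theorem Fails for Compact-Valued Maps, with an Application to Projected Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The projected solutions of a quasi equilibrium problem are the fixed points of a set-valued map. We study the case where this map is nonexpansive, has compact values, and acts on a weakly compact convex set. We construct a Banach space with a $1$-unconditional basis and weak normal structure in which such a map can be free of fixed points. Hence Kirk's theorem does not extend to compact-valued maps, and a 1983 question of Reich has a negative answer. The space is not reflexive and the map is not convex-valued. We also prove that a fixed point does exist when the space has a bimonotone basis whose blocks stay uniformly away from $\ell_1$, as in $c_0$. Both results are applied to projected solutions.
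\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty subset of a Banach space $X$, let $f:X\times X\to\R$ be a bifunction and let $\Phi:C\rightrightarrows X$ be a constraint map. For $x\in C$ put
$$
S(x)=\{z\in\Phi(x):\ f(z,y)\ge0\ \text{ for all } y\in\Phi(x)\}.
$$
The \emph{quasi equilibrium problem} $QEP(f,\Phi)$ asks for a fixed point of $S$. Since $\Phi$ may take values outside $C$, one looks more generally for a \emph{projected solution} \cite{ASV,CZ}, that is, for a fixed point of
$$
\mathcal T:C\rightrightarrows C,\qquad \mathcal T(x)=P_C(S(x)),
$$
where $P_C$ is the metric projection. Existence results in Banach spaces can be found in \cite{CGMS}, and algorithms in finite dimension in \cite{AJSV}.

Bianchi, Miglierina and Ramazannejad \cite{BMR} treat weakly compact sets $C$ by iterating $\mathcal T$. Under continuity and convexity assumptions on $\Phi$ and $f$, with $f$ of type $S_+$, they prove that an asymptotically regular orbit has a projected solution among its weak limit points. They obtain such an orbit when $P_C$ is nonexpansive and $S$ is $L$-Lipschitz with $L<1$, relate this case to Nadler's theorem \cite{Nad}, and propose to apply fixed point theorems to $\mathcal T$ under weaker assumptions. In their setting the values of $S$ are norm compact, but need not be convex. The first case beyond Nadler's theorem, $L=1$, therefore leads to the following question.
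\begin{quote}
When does a nonexpansive map with nonempty compact values, from a weakly compact convex set into itself, have a fixed point?
\end{quote}

For single-valued maps some geometric assumption is needed, by Alspach's example \cite{Als}. Weak normal structure is sufficient by Kirk's theorem \cite{Kirk}, and a $1$-unconditional basis by Lin's theorem \cite{Lin}. A recent preprint \cite{OAI} shows that reflexivity is sufficient as well. For compact-valued maps, the Hilbert space theorem of Markin \cite{Mar} was extended to spaces with the Opial property by Lami Dozo \cite{LD} and to uniformly convex spaces by Lim \cite{Lim}. Further sufficient conditions are known when the values are also convex \cite{KM,DL}. Reich \cite{Rei} asked whether the fixed point property always passes from single-valued to compact-valued nonexpansive maps. The most studied instance is whether Kirk's theorem has a set-valued version; see the survey \cite{DG}.

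We answer both questions in the negative for compact values. Theorem \ref{th:main} gives a space which satisfies the assumptions of Kirk's theorem and of Lin's theorem, and a compact-valued nonexpansive self-map of a weakly compact convex subset which has no fixed point. The map is not convex-valued, so the version of the questions with compact \emph{convex} values is not settled here.

The space contains $\ell_1$, and some structure of this kind cannot be avoided. Theorem \ref{th:pos} gives a fixed point whenever the space has a bimonotone basis and, for some $N$, the averages of $N$ successive vectors of the unit ball stay uniformly inside the ball. In particular, Maurey's theorem on $c_0$ \cite{Mau} does extend to compact-valued maps.

Section 2 collects the notation and the classical results that are used. The counterexample is constructed in Section 3, and the positive result is proved in Section 4. Section 5 returns to projected solutions.

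\section{Preliminaries}

All spaces are real, $B_X$ is the closed unit ball of $X$, and $\to^w$ denotes weak convergence.

\subsection{Nonexpansive set-valued maps}

\begin{definition}
A map $T:C\rightrightarrows X$ with nonempty values is \emph{nonexpansive} if, for all $x,x'\in C$ and $y\in T(x)$, there is $y'\in T(x')$ with $\|y-y'\|\le\|x-x'\|$. A sequence $\{z_n\}\subseteq C$ is an \emph{approximate fixed point sequence} if $d(z_n,T(z_n))\to0$.
\end{definition}

For compact values this is the usual nonexpansivity with respect to the Hausdorff distance.

A bifunction $f$ is \emph{of type $S_+$} on a set $D$ if $z_n,z\in D$, $z_n\to^w z$ and $\liminf_n f(z_n,z)\ge0$ imply $\|z_n-z\|\to0$.

\begin{remark}\label{rem:compact}
Suppose that $\Phi(x)$ is weakly compact, that $f$ is of type $S_+$ on $\Phi(x)$, and that $f(\cdot,y)$ is norm upper semicontinuous for every $y$. Then $S(x)$ is norm compact. Indeed, if $z_n\in S(x)$ and $z_n\to^w z$, then $f(z_n,z)\ge0$. Hence $z_n\to z$ in norm, and $z\in S(x)$.
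\end{remark}

\subsection{Normal structure}

A space $X$ has \emph{weak normal structure} if every weakly compact convex set $K\subseteq X$ with more than one point contains a point $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$. Kirk's theorem states that, in such a space, every single-valued nonexpansive self-map of a nonempty weakly compact convex set has a fixed point. We use the following standard consequence of the Brodskii--Milman criterion (see \cite[Chapter 4]{GK}).

\begin{proposition}\label{pr:BM}
If $X$ does not have weak normal structure, then it contains a weakly null sequence $\{x_n\}$ with $\lim_n\|x_n\|=\operatorname{diam}\{x_n\}=1$.
\end{proposition}

We also use the theorems of Krein and Mazur \cite{Meg}: the closed convex hull of a weakly compact (respectively, compact) subset of a Banach space is weakly compact (respectively, compact).

\section{A compact-valued map without fixed points}

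\begin{theorem}\label{th:main}
There exist a Banach space $X$ with a $1$-unconditional basis and weak normal structure, a nonempty weakly compact convex set $C\subset X$, and a nonexpansive map $T:X\rightrightarrows X$ with nonempty compact values contained in $C$, such that $x\notin T(x)$ for every $x\in X$.
\end{theorem}

It helps to think of Rado's game of the lion and the man \cite{Lit}. The point $x$ pursues a point $y\in T(x)$, which may move as fast as $x$ and must never be caught. In our space $y$ escapes by transferring its mass to later and later coordinates. For $T(x)$ to be compact, $y$ must also give up these coordinates as fast as $x$ does. The norm will let $y$ erase late coordinates and, at no extra cost, write on earlier ones, which keeps it away from $x$.

Throughout the section $n$ ranges over $0,1,2,\dots$, and
$$
h_n=10^{-n-3},\qquad \eps_n=10^{-n-2},\qquad \eta_n=2\cdot10^{-n}.
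$$

\subsection{The space}

Let $\Omega=\R/2\Z$. A \emph{cell of level $n$} is an arc $[jh_n,(j+1)h_n)$ of $\Omega$, with $j\in\Z$. The cells of level $n+1$ refine those of level $n$, and the map $t\mapsto t+1$ permutes the cells of each level. We write $J_n(t)$ for the cell of level $n$ containing $t$.

For a real function $\phi$ on the set of all cells, let $\phi[t]$ be the sequence $(\phi(J_n(t)))_{n\ge0}$. We call $\phi$ \emph{admissible} if, for every $t\in\Omega$,
\begin{equation}\label{eq:adm}
\|\phi[t]\|_{\ell_2}\le1,\qquad\text{and}\qquad \phi[t]=0\ \text{ or }\ \phi[t+1]=0.
\end{equation}
Let $Y$ be the completion of the finite sums $x=\sum_Jx_Je_J$, indexed by cells, under the norm
$$
\|x\|=\sup\Big\{\langle\phi,x\rangle=\sum_J\phi(J)x_J:\ \phi\text{ admissible}\Big\}.
$$
Admissibility is preserved by changing signs and by decreasing absolute values. Hence $\{e_J\}$ is a normalized $1$-unconditional basis of $Y$. We denote by $Q_n$ the coordinate projection onto the cells of level at least $n$. We put $e_n(t)=e_{J_n(t)}$, so that, for an arc $I$,
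$$
\int_Ie_n=\sum_{J\text{ of level }n}|I\cap J|\,e_J.
$$
The space of Theorem \ref{th:main} is
$$
X=Y\oplus_1Y\oplus_1Y.
$$

\begin{lemma}\label{le:norm}
The norm of $Y$ has the following properties.
\begin{enumerate}[(i)]
\item $\|e_n(t)\pm e_k(t+1)\|\le1$ and $\|\sum_na_ne_n(t)\|\le(\sum_na_n^2)^{1/2}$.
\item If $\mathcal J$ is a family of pairwise disjoint cells contained in a half-open arc of length $1$, then $\|\sum_{J\in\mathcal J}a_Je_J\|=\sum_{J\in\mathcal J}|a_J|$.
\item Let $U$ be a union of cells of level $n$ with $U+1=U$. Let $R$ and $R'$ be the coordinate projections onto the cells of level at least $n$ which lie inside and outside $U$, respectively. Then $\|Q_nx\|=\|Rx\|+\|R'x\|$ for all $x\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{eq:adm}. In (ii), the function equal to $\operatorname{sign}a_J$ on $\mathcal J$ and to $0$ elsewhere is admissible. In (iii), if one admissible function is carried by the cells inside $U$ and another by the cells outside $U$, then their sum is admissible, because $t\in U$ if and only if $t+1\in U$.
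\end{proof}

\begin{proposition}\label{pr:ns}
Every weakly null sequence in $X$ with $\|x_n\|\to1$ has diameter at least $\sqrt{17}/4$. In particular, $X$ has weak normal structure.
\end{proposition}

\begin{proof}
The space $X$ is given by the same definition as $Y$, with $\Omega$ replaced by three disjoint copies of $\Omega$. Each level has finitely many cells. By the gliding hump argument, it is enough to consider three finitely supported unit vectors $x_1,x_2,x_3$, where all the levels used by $x_k$ are smaller than those used by $x_{k+1}$, and to show that two of them are at distance at least $\sqrt{17}/4$.

Choose admissible functions $\phi_k$, carried by the support of $x_k$, with $\langle\phi_k,x_k\rangle=1$. Let $V=\{t:\phi_1[t]\ne0\}$, so that $V\cap(V+1)=\emptyset$. A cell in the support of $x_2$ or $x_3$ is either disjoint from $V+1$ or contained in it. For $k=2,3$ write accordingly $\phi_k=\phi_k'+\phi_k''$, and put $g_k=\langle\phi_k',x_k\rangle$.

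Let $a^2+b^2\le1$. The functions $a\phi_1-b\phi_k'$ and $a\phi_2''-b\phi_3''$ satisfy the first condition in \eqref{eq:adm}, since the two summands use different levels. The first one satisfies the second condition because $\phi_1[t]\ne0$ forces $\phi_k'[t+1]=0$. The second one satisfies it because $V+1$ contains no pair $t,t+1$. Maximizing over $a$ and $b$ gives
$$
\|x_1-x_k\|^2\ge1+g_k^2\quad(k=2,3),\qquad \|x_2-x_3\|^2\ge(1-g_2)^2+(1-g_3)^2.
$$
If some $g_k\ge1/4$, the first bound is at least $17/16$. Otherwise the second is at least $18/16$. The last assertion follows from Proposition \ref{pr:BM}.
\end{proof}

\subsection{Tapes}

The values of $T$ will be made of vectors of the following kind.

\begin{definition}
A \emph{tape} is a quadruple $c=(s,m,\mu,\sigma)$, where $s\in\Omega$, the \emph{base level} $m\ge0$ is an integer, $\sigma=(\sigma_n)$ is a sequence of signs, and
$$
1=\mu_0=\dots=\mu_m\ge\mu_{m+1}\ge\mu_{m+2}\ge\dots\ge0.
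$$
The vector of the tape is
$$
y(c)=\sum_{n\ge0}\sigma_n\int_{I_n}e_n\in Y,\qquad I_n=[s+\mu_{n+1},s+\mu_n).
$$
The tape is \emph{idle} if $\mu_{m+2}=0$.
\end{definition}

The arcs $I_n$ are disjoint and lie in $[s,s+1)$, with the highest levels on the left. They are empty for $n<m$, so $y(c)$ does not depend on the signs $\sigma_n$ with $n<m$, and it is unchanged if the base level is lowered.

For $0\le\tau\le1$, the \emph{advanced} tape $c^\tau$ is obtained by replacing $s$ with $s+\tau$, and $\mu_n$ with $\max\{\mu_n-\tau,0\}$ for all $n>m$. Thus $[s,s+\tau)$ is erased and $[s+1,s+1+\tau)$ is written at level $m$. If $c$ is idle and $0\le\tau\le1-\mu_{m+1}$, the \emph{rewound} tape $c^{-\tau}$ is obtained by replacing $s$ with $s-\tau$ and $\mu_{m+1}$ with $\mu_{m+1}+\tau$. It is idle, and $(c^{-\tau})^\tau=c$. Consecutive advances add up, and so do consecutive rewinds.

\begin{lemma}\label{le:tape}
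Let $c$ be a tape.
\begin{enumerate}[(i)]
\item $\|Q_ny(c)\|\le\mu_n$. If $c$ is idle, then $\|Q_ny(c)\|\ge\mu_n-3h_n$.
\item $\|y(c^{\pm\tau})-y(c)\|\le\tau$ whenever $c^{\pm\tau}$ is defined. Equality holds for $c^{-\tau}$ if $\tau\le1/2$.
\item The set $M$ of the vectors of all tapes is weakly compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound is the triangle inequality. For the lower bound keep, for each $k\ge n$, only the cells of level $k$ contained in $I_k$. Their total length is at least $\mu_n-2\sum_{k\ge n}h_k\ge\mu_n-3h_n$, and Lemma \ref{le:norm}(ii) applies.

(ii) The vector $y(c^\tau)-y(c)$ is the integral over $t\in[s,s+\tau)$ of $\sigma_me_m(t+1)-\sigma_ne_n(t)$, where $t\in I_n$; the second term is omitted if $t$ lies in no $I_n$. The integrand has norm at most $1$ by Lemma \ref{le:norm}(i). The estimate for $c^{-\tau}$ follows from $(c^{-\tau})^\tau=c$. The part of level $m+1$ of $y(c^{-\tau})-y(c)$ is $\sigma_{m+1}\int_{[s-\tau,s)}e_{m+1}$. If $\tau\le1/2$, the cells involved lie in an arc of length less than $1$, so this part has norm $\tau$.

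(iii) The triples $(s,\mu,\sigma)$ form a compact space in the product topology, and $(I-Q_n)y(c)$ is a norm continuous function of them. Let $x^*\in Y^*$. By Lemma \ref{le:norm}(i), $\sum_k x^*(e_k(t))^2\le\|x^*\|^2$ for every $t$. Dominated convergence gives
$$
\sup_c|x^*(Q_ny(c))|\le\int_\Omega\sup_{k\ge n}|x^*(e_k(t))|\,dt\longrightarrow0.
$$
Hence $y(c)$ is a weakly continuous function of $(s,\mu,\sigma)$.
\end{proof}

\begin{definition}
Let $x\in Y$. A tape $c$ is \emph{dominated} by $x$ if
\begin{equation}\label{eq:dom}
\mu_n\le\|Q_nx\|+\eta_n\qquad\text{for all }n\ge0.
\end{equation}
It is \emph{safe} for $x$ if
\begin{equation}\label{eq:safe}
\|x-y(c^a)\|\ge a+\eps_m,\qquad\text{where }a=\mu_{m+2}.
\end{equation}
\end{definition}

Domination will give the compactness of the values. By Lemma \ref{le:tape}(ii), a safe tape satisfies $\|x-y(c)\|\ge\eps_m$, and for an idle tape this inequality is the same as \eqref{eq:safe}.

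Advancing a tape decreases $\mu_n$ only for $n>m$. So the base level must be lowered when \eqref{eq:dom} is about to fail at $n=m$. The next lemma is the key point: at that moment the tape can be made safe.

\begin{lemma}\label{le:alarm}
Let $c$ be dominated by $x\in Y$, with equality in \eqref{eq:dom} for $n=m$. Then $m\ge1$. If the base level is lowered to $m-1$ and the sign $\sigma_{m-1}$ is suitably chosen, the resulting tape is safe for $x$.
\end{lemma}

\begin{proof}
We have $\|Q_mx\|=1-\eta_m$, so $m\ge1$ because $\eta_0=2$. Put $a=\mu_{m+1}$, $B=[s+a,s+1)$ and $A=[s+1,s+1+a)$. The new tape, advanced by $a$, has the vector
$$
v_\pm=\sigma_m\int_Be_m\pm\int_Ae_{m-1},
$$
according to the choice of the sign. We have to show that $\|x-v_\pm\|\ge a+\eps_{m-1}$ for one of the two signs.

Let $B'$ be the union of the cells of level $m-1$ contained in $B$. Take $R$ and $R'$ as in Lemma \ref{le:norm}(iii), for the level $m-1$ and the set $U=B'\cup(B'+1)$. Since $U\cap B=B'$ and $U\cap A=\emptyset$, we have
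$$
Rv_\pm=w:=\sigma_m\int_{B'}e_m,\qquad \|w\|=|B'|\ge1-a-2h_{m-1}.
$$
Let $\delta=\|Rx-w\|$. As $Q_mw=w$ and $Q_{m+1}w=0$,
$$
\|RQ_mx\|\ge\|w\|-\delta,\qquad \|RQ_{m+1}x\|\le\delta.
$$
By Lemma \ref{le:norm}(iii) and by \eqref{eq:dom} for $n=m+1$,
$$
\|R'Q_mx\|\ge\|R'Q_{m+1}x\|=\|Q_{m+1}x\|-\|RQ_{m+1}x\|\ge a-\eta_{m+1}-\delta.
$$
Therefore
$$
1-\eta_m=\|RQ_mx\|+\|R'Q_mx\|\ge1-2h_{m-1}-\eta_{m+1}-2\delta,
$$
that is, $\delta\ge\frac12(\eta_m-\eta_{m+1})-h_{m-1}$.

Next, $R'(v_+-v_-)=2\int_Ae_{m-1}$ has norm at least $2(a-2h_{m-1})$, by Lemma \ref{le:norm}(ii) applied to the cells contained in $A$. So one of the vectors $v=v_\pm$ satisfies $\|R'(x-v)\|\ge a-2h_{m-1}$. For this vector,
$$
\|x-v\|\ge\|R(x-v)\|+\|R'(x-v)\|\ge a+\tfrac12(\eta_m-\eta_{m+1})-3h_{m-1}.
$$
The right-hand side equals $a+0.87\cdot10^{-m}$, which exceeds $a+\eps_{m-1}$.
\end{proof}

\subsection{The map}

Let $\cc=(c_1,c_2,c_3)$ be a triple of tapes, with base levels $m_1,m_2,m_3$, and put $y(\cc)=(y(c_1),y(c_2),y(c_3))\in X$. If all three tapes are idle, the \emph{rank} of $\cc$ is
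$$
r(\cc)=\sum_{i=1}^3\big\lfloor2\big(m_i+\mu_{m_i+1}(c_i)\big)\big\rfloor.
$$
An \emph{exit} of such a triple from a point $x\in X$ is a pair $(i,\tau)$, with $0\le\tau\le1-\mu_{m_i+1}(c_i)$, such that the triple $\cc^*$ obtained by replacing $c_i$ with $c_i^{-\tau}$ satisfies
\begin{equation}\label{eq:exit}
\|x-y(\cc^*)\|\ge\tau+\eps_{r(\cc^*)}.
\end{equation}

Let $G$ be the set of the pairs $(x,\cc)$, with $x=(x_1,x_2,x_3)\in X$, such that
\begin{enumerate}[(G1)]
\item each $c_i$ is dominated by $x_i$;
\item each $c_i$ is idle or safe for $x_i$;
\item either some $c_i$ is safe for $x_i$, or all three tapes are idle and $\cc$ has an exit from $x$.
\end{enumerate}
We define
$$
T(x)=\{y(\cc):(x,\cc)\in G\},\qquad C=\overline{\operatorname{conv}}\,(M\times M\times M).
$$

\begin{lemma}\label{le:closed}
If $(x^k,\cc_k)\in G$ and $x^k\to x$, then there is $\cc$ with $(x,\cc)\in G$ such that $y(\cc_k)\to y(\cc)$ in norm along a subsequence.
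\end{lemma}

\begin{proof}
Since $\{x^k\}$ converges, $\sup_k\|Q_nx_i^k\|\to0$ as $n\to\infty$. By (G1), the numbers $\mu_n$ of all the tapes involved tend to $0$ uniformly in $k$. In particular, the base levels are bounded.

Pass to a subsequence along which the base levels are constant, the data $(s,\mu,\sigma)$ converge, and the same alternatives hold in (G2) and (G3), with the same index $i$ and with convergent $\tau$. Let $\cc$ be the limit triple. By the uniform bound in Lemma \ref{le:tape}(i), $y(\cc_k)\to y(\cc)$ in norm. The same is true for the advanced and rewound tapes in \eqref{eq:safe} and \eqref{eq:exit}. Hence domination, idleness and safety pass to the limit. So does \eqref{eq:exit}, because $r(\cc_k^*)\le r(\cc^*)$ for large $k$ and $\eps_n$ is decreasing.
\end{proof}

\begin{lemma}\label{le:local}
For every $(x,\cc)\in G$ there is $\rho>0$ with the following property: if $\|x'-x\|\le\rho$, then there is $\cc'$ with $(x',\cc')\in G$ and $\|y(\cc')-y(\cc)\|\le\|x'-x\|$.
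\end{lemma}

\begin{proof}
First, apply Lemma \ref{le:alarm} to each tape $c_i$ for which \eqref{eq:dom} is an equality at $n=m_i$. This does not change $y(\cc)$, and the new pair is in $G$ because the modified tapes are safe. The sequence $\|Q_nx_i\|+\eta_n$ is strictly decreasing in $n$. So we may assume that, for each $i$, inequality \eqref{eq:dom} is strict for all $n\le m_i$.

Call $c_i$ \emph{urgent} if it is not idle, or if \eqref{eq:dom} is an equality at $n=m_i+1$. A tape which is not urgent is idle and satisfies \eqref{eq:dom} strictly for $n\le m_i+1$. Such a tape, and every sufficiently small rewind of it, is dominated by all points close enough to $x_i$.

\emph{Case 1: some tape is urgent.} Replace each urgent tape $c_i$ with $c_i'=c_i^{\tau_i}$, where $\tau_i=\|x_i'-x_i\|$, and keep the other tapes. By Lemma \ref{le:tape}(ii), $\|y(\cc')-y(\cc)\|\le\sum_i\|x'_i-x_i\|=\|x'-x\|$.

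Let $c_i$ be urgent, with base level $m$. Then $c_i'$ is dominated by $x_i'$ if $\rho$ is small. For $n\le m$ this follows from strictness. For $n>m$ it holds because $\mu_n$ decreases by $\tau_i$ or becomes $0$, while $\|Q_nx_i\|$ decreases by at most $\tau_i$.

It remains to check that $c_i'$ is safe for $x_i'$, which gives (G2) and (G3). Suppose that $c_i$ is not idle. Then it is safe for $x_i$, with $a=\mu_{m+2}>0$. For $\rho\le a$, the corresponding number for $c_i'$ is $a-\tau_i$, and $(c_i')^{a-\tau_i}=c_i^a$. Hence \eqref{eq:safe} for $c_i'$ follows from the triangle inequality. Suppose now that $c_i$ is idle. Then \eqref{eq:dom} is an equality at $m+1$, and Lemma \ref{le:tape}(i) gives
$$
\|x_i-y(c_i)\|\ge\|Q_{m+1}y(c_i)\|-\|Q_{m+1}x_i\|\ge\eta_{m+1}-3h_{m+1}>\eps_m.
$$
The tape $c_i'$ is idle, so it is safe for $x_i'$ when $\rho$ is small.

\emph{Case 2: no tape is urgent.} All the tapes are idle, and $\cc$ has an exit from $x$. Indeed, if $c_i$ is safe, then $(i,0)$ is an exit, since $r(\cc)\ge m_i$.

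We claim that we may take an exit with $\tau>0$. Suppose that there is one with $\tau=0$, that is,
$$
d_1+d_2+d_3\ge\eps_{r(\cc)},\qquad\text{where }d_j=\|x_j-y(c_j)\|.
$$
Choose $i$ for which $d_i$ is smallest. If $\mu_{m_i+1}(c_i)=1$, raise the base level of $c_i$ by one. The tape remains idle and not urgent, and neither its vector nor the rank changes. So we may assume that $\mu_{m_i+1}(c_i)<1$. Let $\tau\in(0,1/2]$ be the distance from this number to the next larger element of $\{1/2,1\}$, and let $\cc^*$ be obtained by rewinding $c_i$ by $\tau$. Then $r(\cc^*)=r(\cc)+1$. By the equality in Lemma \ref{le:tape}(ii),
$$
\|x-y(\cc^*)\|\ge\tau-d_i+\sum_{j\ne i}d_j\ge\tau+\tfrac13\eps_{r(\cc)}\ge\tau+\eps_{r(\cc^*)}.
$$
This proves the claim.

Let $(i,\tau)$ be an exit with $\tau>0$, take $\rho\le\tau$, and put $t=\|x'-x\|$. Define $\cc'$ by replacing $c_i$ with $c_i^{-t}$. Then $\|y(\cc')-y(\cc)\|\le t$, all the tapes are idle, and (G1) holds at $x'$ if $\rho$ is small. The pair $(i,\tau-t)$ leads from $\cc'$ to the same triple $\cc^*$ as before. By the triangle inequality it is an exit from $x'$.
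\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The space $X$ has weak normal structure by Proposition \ref{pr:ns}. The set $C$ is weakly compact by Lemma \ref{le:tape}(iii) and Krein's theorem, and it contains all the values of $T$. These values are compact by Lemma \ref{le:closed}.

Let $(x,\cc)\in G$ and $x'\in X$, and put $x^t=x+t(x'-x)$. Consider the set of those $t\in[0,1]$ for which $T(x^t)$ contains a point at distance at most $t\|x'-x\|$ from $y(\cc)$. This set contains $0$, and it is closed by Lemma \ref{le:closed}. By Lemma \ref{le:local} its maximum is $1$. So $T(x')$ contains a point at distance at most $\|x'-x\|$ from $y(\cc)$.

Let $b$ be the tape with $s=0$, $m=0$, $\mu_1=0$ and all signs positive. It is idle and is dominated by every point of $Y$. It is safe for $0$, since $\|y(b)\|\ge1-3h_0$. Hence $T(0)\ne\emptyset$. By the previous paragraph, all the values of $T$ are nonempty and $T$ is nonexpansive.

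Finally, (G3) and Lemma \ref{le:tape}(ii) give $\|x-y(\cc)\|>0$ for every $(x,\cc)\in G$. Thus $T$ has no fixed point.
\end{proof}

\begin{remark}
By Kirk's theorem, every single-valued nonexpansive self-map of $C$ has a fixed point, so Reich's question has a negative answer. The set $T(0)$ is symmetric and does not contain $0$, hence it is not convex. By Lemma \ref{le:norm}(ii), $X$ contains $\ell_1$ and is not reflexive.
\end{remark}

\section{Fixed points in spaces without $\ell_1$-like blocks}

In this section $X$ is a Banach space with a basis which is \emph{bimonotone}, in the sense that the partial sum projections $\Pi_k$ and their complements $\Pi_k'=I-\Pi_k$ have norm at most $1$. Finitely supported vectors are \emph{successive} if the support of each one lies entirely before that of the next.

\begin{theorem}\label{th:pos}
Suppose that there are an integer $N\ge2$ and a number $\theta<1$ such that
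\begin{equation}\label{eq:block}
\|u_1+\dots+u_N\|\le\theta N\qquad\text{for all successive }u_1,\dots,u_N\in B_X.
\end{equation}
Let $C\subset X$ be nonempty, weakly compact and convex. Then every nonexpansive map $T:C\rightrightarrows C$ with nonempty compact values has a fixed point.
\end{theorem}

For $c_0$ one can take $N=2$ and $\theta=1/2$. The proof is modelled on the single-valued arguments of Lin \cite{Lin} and Garc\'ia-Falset \cite{GF}. They use minimal invariant sets, which we replace by the path of Nadler's iteration and by Ekeland's principle.

If $a_n\to a$ coordinatewise, then
\begin{equation}\label{eq:opial}
\limsup_n\|a_n-a\|\le\limsup_n\|a_n\|.
\end{equation}
This follows from $\|a_n-a\|\le\|\Pi_k(a_n-a)\|+\|\Pi_k'a_n\|+\|\Pi_k'a\|$, by letting first $n$ and then $k$ tend to infinity. We put $D=\operatorname{diam}C$ and $\psi(x)=d(x,T(x))$. The function $\psi$ is $2$-Lipschitz.

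\begin{lemma}\label{le:step}
Let $\{z_n\}$ be an approximate fixed point sequence with $z_n\to^w p$ and $\limsup_n\|z_n-p\|\le r$. Let $0<t<r$, and let $l_n\to\infty$ be integers. Then there are an approximate fixed point sequence $\{w_n\}$ and integers $k_n\to\infty$, with $k_n\le l_n$ for large $n$, such that
\begin{gather*}
\limsup_n\|w_n-z_n\|\le t,\qquad \limsup_n\|\Pi_{k_n}(w_n-p)\|\le t,\\
\limsup_n\|\Pi'_{k_n}(w_n-p)\|\le r-t.
\end{gather*}
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$ and let $Z=\{x\in C:x\in\lambda p+(1-\lambda)T(x)\}$. Suppose that $Z$ is covered by finitely many balls of radius $\rho$ with centres in $C$. The values of $T$ at the centres are compact, so for every $\rho'>\rho$ the set $T(Z)$ has such a cover with radius $\rho'$. Then $Z$ has one with radius $(1-\lambda)\rho'$. It follows that $Z$ is totally bounded. Choose $k\ge1/\lambda$ such that $\|\Pi_k'(x-p)\|\le\lambda$ for all $x\in Z$.

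Fix $n$. Starting from $x_0=z_n$ and $y_0\in T(z_n)$ with $\|y_0-z_n\|=\psi(z_n)$, define
$$
x_{j+1}=\lambda p+(1-\lambda)y_j,\qquad y_{j+1}\in T(x_{j+1}),\qquad\|y_{j+1}-y_j\|\le\|x_{j+1}-x_j\|.
$$
Then $\|x_{j+1}-x_j\|\le(1-\lambda)^j\big(\lambda\|z_n-p\|+\psi(z_n)\big)$. Hence the polygonal path through the points $x_j$ ends at a point of $Z$ and has length at most $\|z_n-p\|+\psi(z_n)/\lambda$. Its edges have length at most $\lambda D+\psi(z_n)$, and $\psi(x_j)\le\|x_j-y_j\|\le2\lambda D+\psi(z_n)$. So $\psi\le4\lambda D+3\psi(z_n)$ on the whole path.

Let $w_n$ be the point of the path at arc length $t$ from $z_n$, or its endpoint if the path is shorter. Then $\|w_n-z_n\|\le t$ and, since $\Pi_k(z_n-p)\to0$,
\begin{gather*}
\limsup_n\psi(w_n)\le4\lambda D,\qquad \limsup_n\|\Pi_k(w_n-p)\|\le t,\\
\limsup_n\|\Pi_k'(w_n-p)\|\le r-t+\lambda.
\end{gather*}
Also $k\le l_n$ for large $n$. The conclusion follows by letting $\lambda=\lambda_n$ tend to $0$ slowly enough.
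\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}]
Suppose that $T$ has no fixed point. By Nadler's theorem, the sets $\{\psi\le\delta\}$ are nonempty for $\delta>0$. The function
$$
\varrho(p)=\lim_{\delta\downarrow0}d\big(p,\{\psi\le\delta\}\big),\qquad p\in C,
$$
is $1$-Lipschitz and strictly positive. Every approximate fixed point sequence satisfies $\liminf_n\|z_n-p\|\ge\varrho(p)$.

Fix $0<\beta<(1-\theta)/4$. By Ekeland's principle \cite{Eke}, there is $\bar p\in C$ such that
\begin{equation}\label{eq:eke}
\varrho(p)\ge\varrho(\bar p)-\beta^{N+1}\|p-\bar p\|\qquad\text{for all }p\in C.
\end{equation}
Put $r=\varrho(\bar p)$ and $t_j=\beta^jr$. Choose an approximate fixed point sequence with $\|z_n^0-\bar p\|\to r$ and $z_n^0\to^w p_0$. Then $\|p_0-\bar p\|\le r$. By \eqref{eq:opial}, the vectors $v_n^0=z_n^0-p_0$ satisfy $\limsup_n\|v_n^0\|\le r$. Put $l_n^0=n$.

For $j=1,\dots,N$, apply Lemma \ref{le:step} to $\{z_n^{j-1}\}$, $t_j$ and $\{l_n^{j-1}\}$. Call the resulting sequences $\{z_n^j\}$ and $\{k_n^j\}$. Passing to a common subsequence, assume that $z_n^j\to^w p_j$, and put
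$$
v_n^j=z_n^j-p_j,\qquad u_n^j=\Pi_{k_n^j}(z_n^j-p_{j-1})-(p_j-p_{j-1}).
$$
Then $\|p_j-p_{j-1}\|\le t_j$ and $v_n^j-u_n^j=\Pi'_{k_n^j}(z_n^j-p_{j-1})$. Lemma \ref{le:step} and \eqref{eq:opial} give
\begin{gather*}
\limsup_n\|v_n^j\|\le r,\qquad \limsup_n\|v_n^j-v_n^{j-1}\|\le t_j,\\
\limsup_n\|u_n^j\|\le t_j,\qquad \limsup_n\|v_n^j-u_n^j\|\le r-t_j.
\end{gather*}
The vectors $u_n^j$ tend to $0$ coordinatewise, and $\Pi'_{k_n^j}u_n^j\to0$. After a perturbation which tends to $0$ in norm, $u_n^j$ is therefore supported in an interval $(l_n^j,k_n^j]$ with $l_n^j\to\infty$. This defines $l_n^j$ and completes the induction step.

For large $n$ the vectors $u_n^N,\dots,u_n^1$ are successive. Since $\|p_N-\bar p\|\le2r$, inequality \eqref{eq:eke} gives $\liminf_n\|v_n^N\|\ge r-2\beta^{N+1}r$. Let $x_n^*$ be a norm one functional with $x_n^*(v_n^N)=\|v_n^N\|$. For every $j$,
$$
\liminf_nx_n^*(u_n^j)\ge r-2\beta^{N+1}r-\sum_{i=j+1}^Nt_i-(r-t_j)\ge(1-4\beta)\,t_j.
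$$
Hence $\liminf_n\|\sum_{j=1}^Nu_n^j/t_j\|\ge(1-4\beta)N>\theta N$, which contradicts \eqref{eq:block}.
\end{proof}

\section{Projected solutions}

Theorem \ref{th:pos} yields projected solutions in the limiting case $L=1$. Neither asymptotic regularity nor weak continuity of $\Phi$ is required.

\begin{corollary}\label{co:pos}
Let $X$ have a bimonotone basis satisfying \eqref{eq:block}, and let $C\subset X$ be nonempty, weakly compact and convex. Suppose that
\begin{enumerate}[(i)]
\item $\Phi(x)$ is weakly compact for every $x\in C$;
\item $f$ is of type $S_+$ on each $\Phi(x)$, and each $f(\cdot,y)$ is norm upper semicontinuous;
\item $S$ has nonempty values and is nonexpansive;
\item $P_C$ has a single-valued nonexpansive selection $\pi$ on $S(C)$.
\end{enumerate}
Then $QEP(f,\Phi)$ has a projected solution.
\end{corollary}

\begin{proof}
By Remark \ref{rem:compact}, the nonexpansive map $\pi\circ S:C\rightrightarrows C$ has compact values. By Theorem \ref{th:pos} it has a fixed point, which is a fixed point of $\mathcal T$.
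\end{proof}

Weak normal structure, on the other hand, does not give a solution for a nonexpansive solution map with compact values. This is so even for a quasi optimization problem with convex constraints.

\begin{corollary}\label{co:neg}
There exist a Banach space $\widehat X$ with weak normal structure, a weakly compact convex set $\widehat C\subset\widehat X$, a nonexpansive map $\Phi:\widehat C\rightrightarrows\widehat C$ with nonempty compact convex values, and a continuous concave quadratic function $g$, such that for $f(u,v)=g(v)-g(u)$:
\begin{enumerate}[(i)]
\item $S=\mathcal T$ is nonexpansive and has nonempty compact values;
\item $\mathcal T$ has an asymptotically regular orbit;
\item $QEP(f,\Phi)$ has no projected solution.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $X$, $C$ and $T$ be as in Section 3, and put $\widehat X=X\oplus_\infty\R$ and $\widehat C=C\times[0,2]$. The last coordinate of a weakly null sequence in $\widehat X$ tends to $0$. So $\widehat X$ has weak normal structure by Propositions \ref{pr:BM} and \ref{pr:ns}.

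Enumerate the coordinates of $y\in X$ as $y^1,y^2,\dots$, and let $q(y)=\frac16\sum_k2^{-k}(y^k)^2$. On $C\subseteq3B_X$ the function $q$ is $1$-Lipschitz and takes values in $[0,2]$. Put
$$
\widehat T(x,\xi)=\{(y,q(y)):y\in T(x)\},\qquad \Phi=\overline{\operatorname{conv}}\,\widehat T,\qquad g(y,\xi)=\xi-q(y).
$$
The maps $\widehat T$ and $\Phi$ are nonexpansive and have compact values in $\widehat C$.

Every point of $\Phi(x,\xi)$ has the form $(\int y\,d\nu,\int q\,d\nu)$ for a probability measure $\nu$ on $T(x)$. At this point $g$ equals $\frac16\sum_k2^{-k}\operatorname{Var}_\nu(y^k)$, which is nonnegative and vanishes exactly when $\nu$ is a Dirac measure. So the set $S(x,\xi)$ of the minimizers of $g$ on $\Phi(x,\xi)$ is $\widehat T(x,\xi)$. As $P_{\widehat C}$ is the identity on $\widehat C$, this proves (i) and (iii).

For (ii), let $b$ be the tape in the proof of Theorem \ref{th:main}, and put $b_0=b$. If $b_k$ is idle with base level $m$, let $b_k'=b_k^{-\eps_m}$. Let $b_{k+1}$ be $b_k'$, with the base level raised by one if $\mu_{m+1}(b_k')=1$; this happens after $1/\eps_m$ steps at each level. By Lemma \ref{le:tape}, $b_k'$ is safe for $y(b_k)$. It is also dominated by $y(b_k)$, since $3h_n+\eps_m\le\eta_n$ for $n\le m+1$. Hence the points $x^k=y(b_k,b,b)$ satisfy $x^{k+1}\in T(x^k)$ and $\|x^{k+1}-x^k\|=\eps_m\to0$. The required orbit is $\{(x^k,q(x^k))\}$.
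\end{proof}

\begin{remark}
Corollary \ref{co:neg} does not conflict with the main theorem of \cite{BMR}. That theorem also requires weak continuity properties of $\Phi$, convexity of the sets $\{y:f(x,y)<0\}$ and the condition $S_+$ on $\Phi(C)$, none of which is asserted here.
\end{remark}

\section{Conclusions}

For nonexpansive maps with compact values on weakly compact convex sets, the geometric conditions of the single-valued theory separate. Weak normal structure and a $1$-unconditional basis, even together, do not give a fixed point, while a bimonotone basis satisfying \eqref{eq:block} does. The same distinction governs projected solutions when the solution map has Lipschitz constant one. This paper does not decide whether Kirk's theorem holds for maps with compact convex values, nor whether Theorem \ref{th:main} has a counterpart in a reflexive space.

\end{document}
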